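# The Price of a Collider in Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice who notices more than the job requires can end up copying the wrong thing. Zhang, Kumor and Bareinboim showed that an expert is imitable exactly when some set of the learner's covariates is $\pi$-backdoor admissible. By computer search, they also found a model in which cloning the expert on an extra covariate, a collider, costs $0.18$ of a unit reward. We determine how far that example can be pushed. First, we show that with $k$ actions the worst-case loss of behavior cloning takes only three values across all causal diagrams: $0$, a universal constant $\gamma_k$, and $1-1/k$. We then prove that $\gamma_2=1/4$ and $\gamma_k=1-2/\sqrt k+3/k+O(k^{-5/4})$. Thus, in every imitable diagram where cloning can fail at all, it can lose almost the entire reward. Finally, we study colliders with $m$ values. For $m=2$, the original example is exactly optimal. For an expert with error $\varepsilon\to0$, the cloner's worst-case error tends to $0$ when $m\ll\varepsilon^{-1}$, to exactly $1/4$ when $\varepsilon^{-1}\ll m\ll\varepsilon^{-2}$, and to $1$ when $m\gg\varepsilon^{-4}$.

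## 1 Introduction

Behavior cloning fits the distribution of an expert's action given everything the learner observes [12]. Extra inputs can only improve this fit, yet they may lower the reward [2]. Zhang, Kumor and Bareinboim [14] proved that imitation is guaranteed by a causal diagram if and only if some subset of the inputs satisfies their $\pi$-backdoor criterion. The criterion has since been extended to sequences of actions [8] and to context-specific independences [7]. These results tell us when using the wrong inputs can hurt, but not by how much.

The basic obstacle is a *collider*, a covariate driven both by a hidden cause of the action and by a hidden cause of the reward. The resulting "M-bias" has been computed for binary variables [5, 10] and for linear and probit models [3]. Except in nearly deterministic models, it is generally found to be small. For imitation, the closest earlier result is in [14, Appendix D.3], where an adversarial search over binary models produced a loss of $5\sqrt5-11\approx0.18$. No matching upper bound was given there, and we know of no worst-case analysis elsewhere.

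To see that much more can be lost, consider a driver who picks one of $100$ roads uniformly at random. Independently, $9$ random roads are closed, so the trip succeeds with probability $0.91$. Before departure, a map flags the closed roads and the road the driver plans to take, without distinguishing them. A learner that ignores the map matches the driver exactly. A learner that uses the map discovers that the driver always takes a flagged road, and does the same. It predicts the driver about ten times as accurately, and its own trips succeed with probability $0.091$.

We show that this example is essentially the worst possible and that it can be built inside every imitable diagram where cloning is invalid. Our contributions are the following. (1) We classify all causal diagrams by their exact worst-case cloning loss, which gives a quantitative form of the $\pi$-backdoor theorem.¹ (2) We bound the loss in terms of the number of actions and the expert's error, with constructions matching the worst case to three asymptotic terms. (3) We prove that the example of [14] is optimal for binary colliders, and we locate the first two thresholds in the size of the collider. Section 4 gives the main constructions, and Appendix A contains the proofs.

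¹ *Several tools come from other fields. The flagged-roads example is the subset design of coded caching [9], whose link to induced matchings appears in [13]. We transport examples between diagrams with the secure protocol of Feige, Kilian and Naor [4]. Our spliced codes adapt a construction of Alon, Moitra and Sudakov [1], and our entropy bound refines their argument. Independent signals about a common state are studied, for other purposes, in [6].*

### 1.1 Preliminaries

We use the setting of [14]. A causal diagram $\mathcal G$ has directed edges and bi-directed edges, the latter marking shared exogenous variables. A structural causal model $M$ compatible with $\mathcal G$ has independent exogenous variables, and its functions may ignore some of their arguments [11]. Endogenous variables have finite domains, of unrestricted size unless we say otherwise.

The action $X$ takes $k\ge2$ values. The latent reward $Y\in[0,1]$ is a descendant of $X$, and $Y_x$ denotes its value under $\mathrm{do}(x)$. The policy space $\Pi$ consists of all $\pi(x\mid\boldsymbol z)$, where the covariates $\boldsymbol Z$ are observed non-descendants of $X$.

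Let $\mathcal G_{\underline X}$ be $\mathcal G$ without the edges out of $X$. A set $\boldsymbol Z_0\subseteq\boldsymbol Z$ is *admissible* if it d-separates $X$ from $Y$ in $\mathcal G_{\underline X}$. Theorem 2 of [14] states that $P(y)$ is imitable if and only if an admissible set exists, in which case $P(x\mid\boldsymbol z_0)$ imitates it.

## 2 Behavior Cloning in Structural Causal Models

We study the learner that uses all of its covariates and has unlimited data.

**Definition 1 (Cloning Loss).** Let $\pi_{bc}(x\mid\boldsymbol z)=P(x\mid\boldsymbol z)$. The errors of the expert and of the cloner in a model $M$ are
$$\varepsilon=1-\mathbb E[Y],\qquad \varepsilon'=1-\mathbb E[Y\mid\mathrm{do}(\pi_{bc})].$$
The *loss* is $\varepsilon'-\varepsilon$. We write $\Gamma_k(\mathcal G,\Pi)$ for its supremum over compatible models with $k$ actions.

**Definition 2 (Types).** The pair $\langle\mathcal G,\Pi\rangle$ is *safe* if $\boldsymbol Z$ is admissible. It is *fragile* if $\boldsymbol Z$ is not admissible but some subset is. It is *confounded* if no subset is admissible.

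Figure 1 shows one pair of each type. The imitable pairs are the safe and the fragile ones.

| (a) Safe | (b) Fragile | (c) Confounded |
|---|---|---|
| $X\leftarrow W\to Y$ | $X\leftrightarrow W\leftrightarrow Y$ | $X\leftrightarrow W\leftrightarrow Y$ and $W\to Y$ |

*Figure 1: Three diagrams with $\boldsymbol Z=\{W\}$. Each also contains the edge $X\to Y$.*

### 2.1 Collider Experiments

The next definition isolates what happens in Fig. 1b.

**Definition 3 (Collider Experiment).** A *collider experiment* consists of finite random variables $(X,U,W)$, with $X$ independent of $U$, and a set $A$ of failing pairs $(x,u)$. Let $X'$ be drawn from $P(x\mid W)$ with fresh randomness. The errors of the experiment are
$$\varepsilon=P\big((X,U)\in A\big),\qquad\varepsilon'=P\big((X',U)\in A\big).$$
We write $\gamma_k$ for the supremum of $\varepsilon'-\varepsilon$ over experiments with $k$ actions.

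In the road example, $U$ is the set of closed roads and $W$ is the map. One might expect a diagram to be safer if its only open path is long or passes through many colliders. In the worst case it is not.

**Lemma 1 (Universality).**

(a) *If $\langle\mathcal G,\Pi\rangle$ is fragile, then every collider experiment with $k$ actions has the same errors $(\varepsilon,\varepsilon')$ as some compatible model with $k$ actions.*

(b) *If $\boldsymbol Z_0$ is admissible, then the errors of any compatible model are a convex combination of the errors of collider experiments. These experiments have the same actions, and their $W$ ranges over the domain of $\boldsymbol Z\setminus\boldsymbol Z_0$.*

**Theorem 1 (Trichotomy).** *For every causal diagram $\mathcal G$, policy space $\Pi$ and $k\ge2$,*
$$\Gamma_k(\mathcal G,\Pi)=\begin{cases}0&\text{if the pair is safe,}\\ \gamma_k&\text{if it is fragile,}\\ 1-1/k&\text{if it is confounded.}\end{cases}$$
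*In the confounded case, there is a model in which $\mathbb E[Y]=1$ and every $\pi\in\Pi$ earns exactly $1/k$.*

In words, the type of the diagram determines the worst case, and no other feature of the graph matters.

## 3 Behavior Cloning with Bounded Domains

It remains to find $\gamma_k$ and to understand how large a collider must be to do harm. We bound the domain of the action first, and then that of the collider.

### 3.1 Bounded Actions

**Theorem 2 (Loss by Number of Actions).** *In every safe or fragile pair, a model with $k$ actions and expert error $\varepsilon$ has loss at most*
$$D_k(\varepsilon)=\begin{cases}\frac12\sqrt{(k-1)\varepsilon(1-\varepsilon)}&\text{if }\varepsilon\le1/k,\\[4pt] \dfrac{(k-1)\varepsilon(1-\varepsilon)}{1+(k-2)\varepsilon}&\text{if }\varepsilon\ge1/k.\end{cases}$$
*In every fragile pair, this bound is attained at $\varepsilon=1/k$. It is attained up to an additive $\varepsilon/2$ for every $\varepsilon\le1/k$, and up to a factor $1+1/k$ for every $\varepsilon\in\{2/k,\dots,(k-1)/k\}$.*

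That is, a collider can raise a small error $\varepsilon$ to about $\frac12\sqrt{(k-1)\varepsilon}$. Once the expert's error is much larger than $1/k$, the cloner can be made to fail almost always.

**Theorem 3 (The Price of a Collider).** *We have $\gamma_2=1/4$. For all $k\ge2$,*
$$\max_{1\le t<k}\frac{t(k-t)}{k(t+1)}\ \le\ \gamma_k\ \le\ \frac{k-1}{(1+\sqrt{k-1})^2}.$$
*Moreover, $\gamma_k=1-\dfrac2{\sqrt k}+\dfrac3k+O(k^{-5/4})$.*

A single bad covariate is therefore nearly as dangerous as true confounding. At the worst case, the part of the unit reward that is not lost is about $2/\sqrt k$ in a fragile pair and $1/k$ in a confounded one.

### 3.2 Bounded Colliders

We now allow any number of actions. Fix an admissible set $\boldsymbol Z_0$, and let $m$ be the number of joint values of the remaining covariates $\boldsymbol Z\setminus\boldsymbol Z_0$.

**Theorem 4 (One Extra Bit).** *If $m=2$, the loss is at most $5\sqrt5-11$. Equality holds in Fig. 1b with two actions.*

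The extremal model is the one found in [14]. There $X$ and $U$ are independent bits with mean $(\sqrt5-1)/2$, $W=X\wedge U$ and $Y=X\oplus U$. Theorem 4 shows that it cannot be improved by adding actions, hidden states or admissible covariates, or by changing the diagram. A third collider value does improve it, since $\gamma_2=1/4$ is attained with $m=3$.

For larger $m$, let $d(\cdot\|\cdot)$ denote binary relative entropy.

**Theorem 5 (Loss by Size of the Collider).** *Every model satisfies*
$$\varepsilon'\le\sqrt{m\varepsilon},\qquad \varepsilon'\le\tfrac14+3(m\varepsilon^2)^{1/3},\qquad d(\varepsilon'\|\varepsilon)\le\tfrac7{22}\log m.$$

Let $\Lambda(m,\varepsilon)$ be the supremum of the cloner's error in Fig. 1b when $W$ has at most $m$ values and the expert's error is at most $\varepsilon$.

**Corollary 1 (Thresholds).** *Let $\varepsilon\to0$, with $m$ depending on $\varepsilon$.*

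1. *If $m\varepsilon\to0$, then $\Lambda\to0$.*
2. *If $m\varepsilon\to\infty$ and $m\varepsilon^2\to0$, then $\Lambda\to1/4$.*
3. *If $m\varepsilon^2\to\infty$, then $\liminf\Lambda\ge1/2$.*
4. *If $m\le\varepsilon^{-\beta}$ for a fixed $\beta$, then $\limsup\Lambda\le7\beta/22$.*
5. *If $m\varepsilon^4\to\infty$, then $\Lambda\to1$.*

In words, the harm grows in jumps. It appears at $m\approx1/\varepsilon$, stays at $1/4$, and jumps again at $m\approx1/\varepsilon^2$. Slightly more than $4\log_2(1/\varepsilon)$ bits of extra input can make the clone of a nearly perfect expert fail almost surely.

The last inequality of Theorem 5 also has a combinatorial consequence.

**Corollary 2.** *Suppose that the edges of a bipartite graph with $N$ vertices on each side are partitioned into induced matchings of size $r\ge2$. Then at least $\frac14N^{2-7r/(11(r-1))}$ of the $N^2$ possible edges are missing.*

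For every fixed $r\ge23$, this improves the exponent $4/3$ in [1, Theorem 3.9].

## 4 Examples

We describe three families of collider experiments. By Lemma 1, their errors can be reproduced in every fragile pair.

**Flagged Roads.** Let $X$ be uniform on $k$ actions, and let $U$ be an independent uniform subset of size $t$. Put $W=U\cup\{X\}$, and let $(x,u)$ fail when $x\in u$. Then $\varepsilon=t/k$. Given $W$, the action $X$ is uniform on $W$. So the cloner always fails if $X\in U$, and otherwise it succeeds with probability $1/(t+1)$. Hence
$$\varepsilon'-\varepsilon=\Big(1-\frac tk\Big)\frac t{t+1}.\tag{1}$$
Table 1 compares the best choice of $t$ with the upper bound.

| $k$ | 2 | 3 | 10 | 100 | 10,000 |
|---|---|---|---|---|---|
| Flagged roads | 0.25 | 0.333 | 0.533 | 0.819 | 0.9801 |
| Upper bound on $\gamma_k$ | 0.25 | 0.344 | 0.563 | 0.826 | 0.9803 |
| Confounded pairs | 0.5 | 0.667 | 0.9 | 0.99 | 0.9999 |

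*Table 1: Worst-case loss of behavior cloning.*

**Swapped Pairs.** Let $X$ and $U$ be independent and identically distributed, with mass $p\le1/(k-1)$ on each of $1,\dots,k-1$ and the remaining mass on $0$. Let $W$ be the unordered pair $\{X,U\}$, and let $(x,u)$ fail when $x=u\ne0$. Then $\varepsilon=(k-1)p^2$. The cloner chooses between $X$ and $U$ by a fair coin, so $\varepsilon'=\frac12\varepsilon+\frac12(k-1)p$. Hence
$$\varepsilon'-\varepsilon=\tfrac12\sqrt{(k-1)\varepsilon}-\tfrac12\varepsilon.\tag{2}$$

**Spliced Codes.** Let $X$ and $U$ be independent and uniform on $\{1,\dots,N\}^\ell$. Draw a hidden word $c$ uniformly from a code $\mathcal C\subseteq\{0,1\}^\ell$. Set $W_i=X_i$ if $c_i=1$, and $W_i=U_i$ otherwise. Then $W$ takes $N^\ell$ values and is independent of $c$.

The cloner therefore draws an independent word $c'\in\mathcal C$, copies $W_i$ where $c'_i=1$, and fills the other coordinates uniformly. In particular, $X'_i=U_i$ whenever $(c_i,c'_i)=(0,1)$. Let $(x,u)$ fail when $x$ and $u$ agree in at least $\ell/4$ coordinates. We use three codes.

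- For $\mathcal C=\{0,1\}$, we have $\varepsilon=1/N$ and $\varepsilon'\ge1/4$.
- For $\mathcal C=\{01,10\}$, we have $\varepsilon\le2/N$ and $\varepsilon'\ge1/2$.
- For $\ell=2^j\ge4$, take the $\ell-1$ nonzero linear functions on $\mathbb F_2^j$. Any two distinct ones show the pattern $(0,1)$ in exactly $\ell/4$ coordinates. So $\varepsilon\le2^\ell N^{-\ell/4}$ and $\varepsilon'\ge1-1/(\ell-1)$.

## 5 Conclusion

The $\pi$-backdoor criterion has an exact quantitative counterpart with three cases. The loss of $0.18$ in [14] is the limit for one extra bit, while richer colliders can remove almost all of the reward in any fragile diagram. Two questions remain. We have not determined $\gamma_k$ exactly for $k\ge3$. We also know only that the exponent $\beta$ at which $\Lambda(\varepsilon^{-\beta},\varepsilon)$ first tends to $1$ lies between $22/7$ and $4$.

## Broader Impact

Our results show that better prediction of an expert is no evidence of better performance, even when perfect imitation is available. They concern the worst case, and they do not contradict findings that M-bias is small in many moderate parametric models [3, 5]. They do show that such findings cannot be carried over to large action sets and rich sensors without further assumptions.

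## Appendix A: Proofs

### A.1 The Trichotomy

We first show that a chain of colliders can reveal a prescribed function of its two ends and nothing else. The two-message step is the protocol of [4].

**Lemma 2.** *Let $f$ be a function of two finite-valued arguments, and let $n\ge1$. There are independent finite random variables $R_1,\dots,R_{n-1}$ and functions $f_1,\dots,f_n$ with the following property. For any fixed values $R_0,R_n$, the vector $Q$ with entries $Q_i=f_i(R_{i-1},R_i)$ determines $f(R_0,R_n)$, and its law depends on $(R_0,R_n)$ only through $f(R_0,R_n)$.*

*Proof.* For $n=1$, take $f_1=f$.

For $n=2$, identify the domain of $R_0$ with $\mathbb Z_a$ and embed the range of $f$ in $\mathbb Z_b$. Let $R_1$ consist of independent uniform variables $s\in\mathbb Z_a$ and $\kappa_j\in\mathbb Z_b$ for $j\in\mathbb Z_a$. Put
$$Q_1=(R_0+s,\ \kappa_{R_0+s}),\qquad Q_2=\big(f(j-s,R_2)+\kappa_j\big)_{j\in\mathbb Z_a}.$$
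The entry of $Q_2$ at index $R_0+s$ equals $f(R_0,R_2)+\kappa_{R_0+s}$, so $Q$ determines $f(R_0,R_2)$. The two components of $Q_1$ and all other entries of $Q_2$ are independent and uniform. This proves the case $n=2$.

To pass from $n$ to $n+1$, apply the case $n=2$ to the function $f_n$ with new independent randomness, replacing the last message by two messages. Given all the old variables, the new pair determines the old last message and has a law depending only on it. Both properties are therefore preserved. ∎

**Routing along an active path.** Suppose that $\boldsymbol Z'\subseteq\boldsymbol Z$ is not admissible. Fix a path from $X$ to $Y$ in $\mathcal G_{\underline X}$ that is active given $\boldsymbol Z'$.

Its first edge points into $X$. Its last edge points into $Y$. Otherwise, following directed edges from $Y$ along the path, we would reach either $X$ or a collider. The first case gives a cycle. The second makes a covariate a descendant of $X$.

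Let $C_1,\dots,C_n$ be the colliders on the path, and put $C_0=X$ and $C_{n+1}=Y$. The segment between $C_i$ and $C_{i+1}$ has arrowheads at both ends and no collider inside. So it consists of a source and two directed paths leading from the source to $C_i$ and $C_{i+1}$. The source is an interior node or the exogenous variable of a bi-directed edge. We let it generate a random variable $R_i$, independently of the other sources.

To *send* a value along a directed path, we give each relaying node an extra coordinate that copies the value from its predecessor. A node can relay several values in this way. Nodes that store nothing are constant. Both constructions below begin as follows.

- Each $R_i$ is sent to $C_i$ and $C_{i+1}$.
- For $1\le i\le n$, the collider $C_i$ computes a message $Q_i$ from $R_{i-1}$ and $R_i$. It stores the message, but not these two inputs.
- The value of $X$ is sent to $Y$ along a directed path, which contains no covariate.

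No route will have $X$ or $Y$ as an interior node. Thus $X$ needs only $k$ values, $Y$ can be binary, and interventions on $X$ change neither the $R_i$ nor the $Q_i$.

**Proof of Lemma 1.** (a) Route with $\boldsymbol Z'=\boldsymbol Z$. We have $n\ge1$, since a path with no collider and no covariate would be active given every subset of $\boldsymbol Z$.

Take a collider experiment. Enlarge $U$ to $\tilde U=(U,(W_x)_x)$, where $W_x$ is drawn from $P(w\mid x,U)$ independently of $X$. Then $\tilde U$ is independent of $X$, and we may take $W=W_X=f(X,\tilde U)$. Give $R_0$ the law of $X$ and $R_n$ the law of $\tilde U$. Choose the other sources and the messages by Lemma 2. Set $X\leftarrow R_0$, and set $Y\leftarrow1$ if $(X,U)\notin A$ and $Y\leftarrow0$ otherwise.

Each collider has a directed path, possibly of length zero, to a covariate. Send its message along this path, which avoids all descendants of $X$. No non-collider on the active path is a covariate, so covariates store only messages. Hence $\boldsymbol Z$ and $Q$ determine each other.

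By Lemma 2, $W$ is a function of $Q$, and $Q$ is independent of $(R_0,R_n)$ given $W$. It follows that $P(x\mid\boldsymbol Z)=P(x\mid W)$. The model therefore has the same errors as the experiment.

(b) Replace each proper descendant $V$ of $X$ by its vector of potential outcomes $(V_x)_x$. This gives a structural model compatible with $\mathcal G_{\underline X}$ in which $X$ and $\boldsymbol Z$ are unchanged. By d-separation, $X$ is independent of $(Y_x)_x$ given $\boldsymbol Z_0$.

Let $\xi$ be an independent uniform variable on $[0,1]$, and put $U=\{x:Y_x\le\xi\}$. If $X'$ is drawn from $P(x\mid\boldsymbol Z)$, then $\varepsilon=P(X\in U)$ and $\varepsilon'=P(X'\in U)$. Conditionally on each value of $\boldsymbol Z_0$, the triple $(X,U,\boldsymbol Z\setminus\boldsymbol Z_0)$ is a collider experiment with $A=\{(x,u):x\in u\}$. Averaging over $\boldsymbol Z_0$ proves the claim. ∎

**Proof of Theorem 1.** For a safe pair, apply Lemma 1(b) with $\boldsymbol Z_0=\boldsymbol Z$. Then $W$ is constant and $\varepsilon'=\varepsilon$. For a fragile pair, the two parts of Lemma 1 give $\Gamma_k=\gamma_k$.

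In any model, the loss is at most
$$P(X'\ne X)=1-\mathbb E\sum_xP(x\mid\boldsymbol Z)^2\le1-1/k.$$
It remains to attain this value in a confounded pair. We adapt the parity construction of [14].

Route with $\boldsymbol Z'$ equal to the set of covariates that are ancestors of $Y$ in $\mathcal G$. Every node on the active path is an ancestor of $X$, of $Y$, or of a collider, and each collider is an ancestor of $\boldsymbol Z'$. So every node on the path is an ancestor of $Y$ in $\mathcal G$. The non-colliders lie outside $\boldsymbol Z'$, and hence outside $\boldsymbol Z$.

Let the $R_i$ be uniform on $\mathbb Z_k$, and put $Q_i=R_i-R_{i-1}$. Send each $Q_i$ along a directed path towards $Y$, stopping as soon as it reaches $X$ or $Y$. Let $J$ index the messages that stop at $X$. Define
$$X\leftarrow R_0+\sum_{i\in J}Q_i,\qquad T=R_n-\sum_{i\notin J}Q_i,\qquad Y\leftarrow\mathbf 1\{X=T\}.$$
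Since $R_n=R_0+\sum_iQ_i$, the expert always has $X=T$. The vector $(R_0,Q)$ is uniform, so $T$ is uniform and independent of $Q$. The covariates are a function of $Q$. Every policy therefore earns exactly $1/k$. ∎

### A.2 Bounded Actions

Let $\phi(a,c)=ac/(a+c)$, with $\phi(0,0)=0$. This function is concave on $[0,\infty)^2$.

**Proof of Theorem 2.** The second branch of $D_k$ is $\phi(1-\varepsilon,(k-1)\varepsilon)$. Both branches are concave, and they have the same value and slope at $1/k$. Hence $D_k$ is concave, and by Lemma 1(b) it suffices to treat a collider experiment. We may assume that $v=1-\varepsilon>0$.

Fix an action $b$. The indicators of $X=b$ and of $(b,U)\in A$ are independent. Call their means $p_b$ and $q_b$, so that $\varepsilon=\sum_bp_bq_b$. Let $P_{ij}$ be the conditional probability, given $W$, that they equal $i$ and $j$ respectively. The contribution of $b$ to $\varepsilon'-\varepsilon$ is the expectation of
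$$(P_{10}+P_{11})(P_{01}+P_{11})-P_{11}=P_{10}P_{01}-P_{11}P_{00}\le\phi(P_{10},P_{01}),$$
where the inequality uses $P_{10}+P_{01}\le1$. Put $a_b=p_b(1-q_b)$ and $c_b=(1-p_b)q_b$. Jensen's inequality gives
$$\varepsilon'-\varepsilon\le\sum_b\phi(a_b,c_b).$$

We have $\sum_ba_b=v$. By Cauchy–Schwarz and the concavity of $q(1-q)$,
$$\sum_b\sqrt{a_bc_b}\le\Big(\sum_b(1-p_b)\Big)^{1/2}\Big(\sum_bp_bq_b(1-q_b)\Big)^{1/2}\le\sqrt{(k-1)\varepsilon v}.$$

Let $\Psi(s)=s/2$ for $0\le s\le1$, and $\Psi(s)=s^2/(1+s^2)$ for $s\ge1$. This function is increasing, concave, and everywhere at least $s^2/(1+s^2)$. Terms with $a_b=0$ vanish, and the others satisfy $\phi(a_b,c_b)\le a_b\Psi(\sqrt{c_b/a_b})$. Jensen's inequality with weights $a_b/v$ now yields
$$\varepsilon'-\varepsilon\le v\,\Psi\Big(\sqrt{(k-1)\varepsilon/v}\Big)=D_k(\varepsilon).$$

For sharpness we use Lemma 1(a). When $\varepsilon\le1/k$, Eq. (2) is at least $D_k(\varepsilon)-\varepsilon/2$. When $\varepsilon=t/k$, the ratio of $D_k(\varepsilon)$ to Eq. (1) is
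$$1+\frac{t-1}{k(t+1)-2t}.$$
This equals $1$ for $t=1$ and is at most $1+1/k$ for all $t<k$. ∎

**Proof of Theorem 3.** The function $D_k$ increases on $[0,1/k]$. For $1/k\le\varepsilon<1$, Cauchy–Schwarz gives
$$\frac1{D_k(\varepsilon)}=\frac1{1-\varepsilon}+\frac1{(k-1)\varepsilon}\ge\Big(1+\frac1{\sqrt{k-1}}\Big)^2.$$
This proves the upper bound, which expands as $1-2/\sqrt k+3/k+O(k^{-3/2})$. The displayed lower bound is Eq. (1). Both bounds equal $1/4$ when $k=2$.

To match the term $3/k$, we refine the flagged roads. Let $k\ge4$, and put $t=\lfloor\sqrt k\rfloor$, $\eta=k^{-1/4}$ and $\lambda=t/(k\eta)\le1$. Draw a uniform tuple $(a_0,\dots,a_t)$ of distinct actions. Then choose one of two modes.

- With probability $1-\lambda$, draw $X$ uniformly from the tuple, and let $U$ consist of the other $t$ entries.
- With probability $\lambda$, do the following. With probability $\eta$, set $X=a_1$ and $U=\{a_1,\dots,a_t\}$. Otherwise draw $X$ uniformly from $\{a_2,\dots,a_t\}$, and set $U=\{a_0,\dots,a_t\}\setminus\{X\}$.

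Let $W$ reveal the tuple and the mode, and let $(x,u)$ fail when $x\in u$.

We check that $X$ and $U$ are independent. Always $|U|=t$, and the law of $(X,U)$ is invariant under permutations of the actions. These permutations have two orbits on pairs $(x,u)$, according to whether $x\in u$. Also $P(X\in U)=\lambda\eta=t/k$, as under the uniform product law. So the law of $(X,U)$ is that product law.

The cloner succeeds with probability $1/(t+1)$ in the first mode. In the second, it succeeds exactly when $X'=X\ne a_1$, which has probability $(1-\eta)^2/(t-1)$. Therefore
$$\begin{aligned}1-(\varepsilon'-\varepsilon)&=\frac tk+\frac{1-\lambda}{t+1}+\frac{\lambda(1-\eta)^2}{t-1}\\&=\Big[\frac{t+1}k+\frac1{t+1}\Big]-\frac1k-\frac1k\Big[\frac{(2-\eta)t}{t-1}-\frac{2t}{\eta(t^2-1)}\Big].\end{aligned}$$
The first bracket equals
$$\frac2{\sqrt k}+\frac{(t+1-\sqrt k)^2}{k(t+1)}=\frac2{\sqrt k}+O(k^{-3/2}),$$
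and the second is $2+O(k^{-1/4})$. Hence $\gamma_k\ge1-2/\sqrt k+3/k-O(k^{-5/4})$. ∎

### A.3 Bounded Colliders

Each inequality in Theorems 4 and 5 defines a convex set of pairs $(\varepsilon,\varepsilon')$. By Lemma 1(b), it suffices to prove them for collider experiments in which $W$ has at most $m$ values. We discard values of probability zero. The density of $(X',U)$ with respect to the law of $(X,U)$ is
$$K(x,u)=\sum_w\frac{P(w\mid x)P(w\mid u)}{P(w)}=\sum_wP(w\mid x)\frac{P(u\mid w)}{P(u)}.\tag{3}$$

**Proof of Theorem 4.** A constant $W$ causes no loss. Otherwise, label its values so that $r=P(W=1)\in(0,1/2]$, and write $\bar r=1-r$. Put
$$f(x)=P(W=1\mid x)-r,\qquad g(u)=P(W=1\mid u)-r.$$
Eq. (3) becomes $K=1+fg/(r\bar r)$. The variables $f(X)$ and $g(U)$ are independent and centered, so
$$\varepsilon'-\varepsilon\le\frac{\mathbb E(fg)_+}{r\bar r}=\frac{2\,\mathbb Ef_+\,\mathbb Eg_+}{r\bar r}=2r\bar r\,\alpha\beta,$$
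where $\alpha=\mathbb Ef_+/(r\bar r)$ and $\beta=\mathbb Eg_+/(r\bar r)$.

Let $S=\{f(X)>0\}$ and $T=\{g(U)>0\}$ have probabilities $p$ and $q$. Then
$$\alpha r\bar r=P(W=1,S)-pr.$$
Since $P(W=1,S)\le\min(r,p)$, we obtain $-r(1-\alpha)\le p-r\le\bar r(1-\alpha)$. Thus $\alpha\le1$ and $|p-r|\le\bar r(1-\alpha)$. The same holds for $q$ and $\beta$.

By independence, $P(W=1,S)+P(W=1,T)\le r+pq$. Rearranging,
$$(\alpha+\beta-1)\,r\bar r\le(p-r)(q-r)\le\bar r^2(1-\alpha)(1-\beta).$$
Now substitute $\alpha+\beta-1=\alpha\beta-(1-\alpha)(1-\beta)$ to get
$$r\alpha\beta\le(1-\alpha)(1-\beta)\le\big(1-\sqrt{\alpha\beta}\big)^2.$$
With $s=\sqrt r$, this says that $\sqrt{\alpha\beta}\le1/(1+s)$. Therefore
$$\varepsilon'-\varepsilon\le\frac{2s^2(1-s)}{1+s}.$$
The derivative of the right side has the sign of $1-s-s^2$. Its maximum is at $s=(\sqrt5-1)/2$, where it equals $2s^5=5\sqrt5-11$.

For equality, take independent bits $X,U$ with this mean $s$, let $W=X\wedge U$, and let $(x,u)$ fail when $x=u$. Then $A=\{fg>0\}$, $r=s^2$ and $\mathbb Ef_+=\mathbb Eg_+=s^2(1-s)$. The loss is exactly $2s^2(1-s)/(1+s)$. ∎

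The next lemma limits the dependence that cloning can create. Here $H$ denotes entropy and $I$ denotes mutual information.

**Lemma 3.** *In every collider experiment, $I(X';U)\le\frac7{22}H(W)$.*

*Proof.* Let $(X_i,U_i)$, $i\ge1$, be copies of $(X,U)$ that are conditionally independent given $W$. Put
$$\theta=I(X_1;U_2)=I(X';U),\qquad s=I(X;W)+I(U;W),\qquad\sigma=H(W)-s.$$
Since $X$ and $U$ are independent, $s\le I(X,U;W)\le H(W)$.

Let $V_{ab}=(X_1,\dots,X_a,U_{a+1},\dots,U_{a+b})$, and define
$$h_{ab}=h_{ba}=\tfrac12\big(H(W\mid V_{ab})+H(W\mid V_{ba})\big).$$
If $T$ and $V$ are conditionally independent given $W$, then
$$H(W\mid V)-H(W\mid V,T)=I(T;W)-I(T;V).\tag{4}$$
This difference is nonnegative and shrinks as $V$ grows. So $h$ is nonincreasing and convex in each index. Eq. (4) also gives $h_{10}=\sigma+s/2$ and $h_{11}=\sigma+\theta$.

For $V=V_{ab}$ and an unused index $n$, the independence of $X_n$ and $U_n$ gives
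$$I(X_n;V)+I(U_n;V)\le I(X_n,U_n;V)\le H(W)-H(W\mid V).$$
Apply Eq. (4) with $T=X_n$ and with $T=U_n$, add, and average with the same bound for $V_{ba}$. This yields
$$h_{a+1,b}+h_{a,b+1}\le h_{ab}+\sigma.\tag{5}$$

By convexity, monotonicity and Eq. (5), in that order,
$$3h_{21}-2h_{20}\le h_{23}=h_{32}\le h_{30}\le h_{20}+\sigma-h_{21}.$$
Thus $4h_{21}\le3h_{20}+\sigma$. Convexity also gives $h_{21}\ge2h_{11}-h_{10}$, and Eq. (5) gives $h_{20}\le h_{10}+\sigma-h_{11}$. Together these imply $11h_{11}\le7h_{10}+4\sigma$, which is $11\theta\le7s/2$. ∎

**Proof of Theorem 5.** Jensen's inequality in Eq. (3) gives
$$\mathbb E\,K(X,U)^2\le\sum_{w,u}\frac{P(w)P(u\mid w)^2}{P(u)}=\sum_{w,u}P(u\mid w)P(w\mid u)\le m.$$
By Cauchy–Schwarz, $\varepsilon'=\mathbb E[K\mathbf 1_A]\le\sqrt{m\varepsilon}$. This also settles the other two claims when $\varepsilon=0$, so assume that $\varepsilon>0$.

For the second inequality, let $\tau=(m/\varepsilon)^{1/3}$ and define
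$$S_w=\{x:P(x\mid w)>\tau P(x)\},\qquad T_w=\{u:P(u\mid w)>\tau P(u)\}.$$
For each fixed $w$, both $P(X\in S_w)$ and $P(U\in T_w)$ are at most $1/\tau$. Moreover,
$$P\big((X',U)\in A,\ X'\notin S_W\big)\le\sum_w\sum_{(x,u)\in A}P(w,u)\,\tau P(x)=\tau\varepsilon.$$
The same bound holds with $U\notin T_W$ in place of $X'\notin S_W$.

The covariance of two events is at least $-1/4$. Applying this conditionally on $W$, and then using the independence of $X$ and $U$, gives
$$\begin{aligned}P(X'\in S_W,\,U\in T_W)&\le\tfrac14+P(X\in S_W,\,U\in T_W)\\&\le\tfrac14+\sum_wP(X\in S_w)P(U\in T_w)\le\tfrac14+m/\tau^2.\end{aligned}$$
Hence $\varepsilon'\le\frac14+m/\tau^2+2\tau\varepsilon=\frac14+3(m\varepsilon^2)^{1/3}$.

Finally, $X'$ has the same law as $X$, so $(X,U)$ has the product law of $X'$ and $U$. Data processing and Lemma 3 give $d(\varepsilon'\|\varepsilon)\le I(X';U)\le\frac7{22}\log m$. ∎

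**Proof of Corollary 1.** The upper bounds follow from Theorem 5 and the inequality
$$d(\varepsilon'\|\varepsilon)\ge\varepsilon'\log(1/\varepsilon)-\log2.\tag{6}$$
For the lower bounds, note that the construction in Lemma 1(a) realizes any experiment in Fig. 1b with $W$ itself as the covariate. Use the three spliced codes with
$$N=\lceil1/\varepsilon\rceil,\qquad N=\lceil2/\varepsilon\rceil,\qquad N=\lceil16\,\varepsilon^{-4/\ell}\rceil,$$
respectively. Each has expert error at most $\varepsilon$. Their colliders have at most $2\varepsilon^{-1}$, $9\varepsilon^{-2}$ and $17^\ell\varepsilon^{-4}$ values. The first two give the lower bounds in items 2 and 3. If $m\varepsilon^4\to\infty$, the third gives $\liminf\Lambda\ge1-1/(\ell-1)$ for arbitrarily large fixed $\ell$, which proves item 5. ∎

**Proof of Corollary 2.** Let $X$ and $U$ be independent uniform vertices from the two sides, and let $A$ be the set of missing edges. If $(X,U)$ is an edge, let $W$ name its matching. Otherwise let $W=(X,U)$. Then $m\le N^2$, and $\varepsilon$ is the fraction of missing edges.

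The matchings are induced, so the cloner can succeed only by choosing $X'=X$ within a matching. Thus $\varepsilon'\ge1-1/r$. Theorem 5 and Eq. (6) give
$$(1-1/r)\log(1/\varepsilon)\le\tfrac7{11}\log N+\log2,$$
so $\varepsilon\ge\frac14N^{-7r/(11(r-1))}$. ∎
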